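\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dir}{\,\mathsf{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\FAIL}{\textsf{FAIL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{\mathsf{poly}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Undoing Censoring in Mixtures of Arbitrarily Many Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
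A sample from a Gaussian mixture with bounded means,
$$
f=\int \mathcal N(\mu,I_d)\dir\pi(\mu),
$$
is revealed only when it lands in a set $S$. The set has constant mass, is otherwise arbitrary, and is accessed by membership queries. We show that this censoring can be undone one sample at a time: a polynomial-time randomized map turns each observation into a signed, weighted sample of $f$, up to a small bias. As a result, any bounded statistic of $f$ can be estimated to error $\eps$ from $\eps^{-4-o(1)}$ observations, whatever the dimension and the number of components. The exponent $4$ is optimal, even on the line. We deduce that censored mixtures of $k$ such Gaussians can be learned in total variation in time $\poly(d,k,1/\eps)$, with no separation assumption. For unbounded means and unknown well-conditioned covariances, we prove that $\widetilde O(d^2)\cdot(k/\eps)^{O(\log\log(1/\eps))}$ samples suffice when each component has constant mass on $S$. The factor $\log\log(1/\eps)$ in the exponent of $1/\eps$ is necessary.
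\end{abstract}

\section{Introduction}

Many data sets cover only part of the population that they are meant to describe. A telescope records the objects that are bright enough, and a laboratory instrument reports the readings that fall within its range. The data are called censored if the number of missed observations is known, and truncated if it is not. A common remedy is to fit a Gaussian mixture to the visible part and to use it to fill in the rest \cite{LS12,MG16}. In this use the mixture is a flexible model for a density. It may have many overlapping components, and the object of interest is the distribution itself.

Estimation from such data is an old subject \cite{Coh91}, but efficient algorithms with finite-sample guarantees are recent. Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ18} learn one Gaussian in $\R^d$ under an arbitrary known truncation. Tai and Aragam \cite{TA23} treat mixtures. They recover the weights and means of $k$ univariate Gaussians with a known common variance, observed in a bounded window, from $\eps^{-O(k)}$ censored samples. They leave open the cases of higher dimension and unequal variances.

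An exponent that grows with $k$ is unavoidable for parameter recovery, even with complete data \cite{WY20}. For learning the distribution, complete data need only $\widetilde O(kd^2/\eps^2)$ samples \cite{ABH20}. It is not clear that anything similar survives censoring. The visible part determines the hidden part by analytic continuation, which is an ill-conditioned operation, and each added component gives two mixtures more freedom to agree on $S$ and differ elsewhere.

Our starting point is a feature of the proof in \cite{TA23}. Its moment estimators are linear in the data and slightly biased, and the bounds on their bias and variance do not use that the mixing distribution has finite support. This suggests that censoring can be inverted once, for all mixtures at the same time. We construct such an inverse for every bounded statistic, every set and every dimension. It interpolates the density ratio on a random two-dimensional sphere, from the visible points near the equator to the pole. The sphere is two-dimensional whatever $d$ is, so the dimension plays no part in the error analysis. This lets us answer the following question: \emph{what does censoring cost when the number of Gaussians is unrestricted?}

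\section{Problem Definition}

Let $g_{\mu,\Sigma}$ be the density of $\mathcal N(\mu,\Sigma)$ on $\R^d$, and put $g_\mu=g_{\mu,I}$ and $\gamma=g_0$. For a density $f$ we write $f(S)=\int_S f$. Errors are measured in the $L^1$ norm $\norm{\cdot}_1$, which for densities is twice the total variation distance. The unknown density is
\begin{equation}\label{eq:model}
f=\int g_\mu\dir\pi(\mu),
\end{equation}
where $\pi$ is a probability measure. We call $f$ a $k$-mixture if $\pi$ is supported on at most $k$ points. A \emph{censored observation} is produced by drawing $x\sim f$ and reporting $x$ if $x\in S$ and \FAIL\ otherwise. A \emph{truncated observation} is a draw from $f$ conditioned on $S$. Our assumptions are as follows.
\begin{itemize}
\item[] (A1) $S$ is measurable, $\gamma(S)\ge\alpha$ for a known $\alpha>0$, and we can query membership in $S$.
\item[] (A2) $\pi$ is supported on $\{\norm{\mu}\le M\}$ for a known $M\ge1$.
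\item[] (A3) The common covariance is known. In \eqref{eq:model} it has been normalized to $I$.
\end{itemize}
By Cauchy--Schwarz, $\gamma(S)\ge e^{-M^2}f(S)^2$. So for constant $M$ the mass condition holds whenever a constant fraction of the data is visible. Running times count real arithmetic operations, Gaussian draws and membership queries. Elementary functions and symmetric eigendecompositions are treated as exact.

Throughout, $0<\eps\le1/10$ and $\lambda=\log(1/\eps)$. We allow the radius to grow as $M\le K\lambda^a$ with $K\ge1$. The case $a=0$ is that of bounded means. A term $o(1)$ tends to zero with $\eps$ at a rate that depends only on the parameters declared to be fixed. Our main theorem is the following.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). There is a randomized algorithm, running in time $\poly(d,M,1/\alpha,\lambda)$, that maps one censored observation to a pair $(Y,\omega)\in\R^d\times[-W,W]$ such that
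\[
\Big|\E[\omega\,\psi(Y)]-\int_{\R^d}\psi f\Big|\le\eps
\qquad\text{for every $\pi$ and every measurable }\psi:\R^d\to[-1,1].
\]
The bound $W$ depends only on $\alpha,M,\eps$, and has the following properties.
\begin{itemize}
\item[(a)] In general, $\log W=O\big(L\log(L/\alpha)\log(2/\alpha)\big)$, where $L=M^2+\log\frac1{\alpha\eps}$.
\item[(b)] If $\alpha$, $K$ and $a\in[0,\frac12)$ are fixed and $M\le K\lambda^a$, then $W\le\eps^{-1/(1-2a)-o(1)}$.
\end{itemize}
\end{theorem}

To state the consequences, let
\[
\nu(a)=2+\frac{2}{1-2a},\qquad\text{so that }\nu(0)=4.
\]

\begin{corollary}\label{cor:main}
Assume (A1)--(A3). Fix $\alpha$, $K$ and $a\in[0,\frac12)$, and let $M\le K\lambda^a$.
\begin{itemize}
\item[(a)] For any $\psi:\R^d\to[-1,1]$, we can estimate $\int\psi f$ within $\eps$, with probability $1-\delta$, from $\eps^{-\nu(a)-o(1)}\log(2/\delta)$ censored or truncated observations. Each observation takes time $\poly(d,\lambda)$ and one evaluation of $\psi$.
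\item[(b)] If $S$ is known and running time is ignored, a $k$-mixture can be learned to $L^1$ error $\eps$, with probability $0.99$, from $kd\log(2k)\cdot\eps^{-\nu(a)-o(1)}$ censored observations. For fixed $d$ and arbitrary $\pi$, $\eps^{-\nu(a)-o(1)}$ observations suffice.
\item[(c)] For fixed $M$, any two mixtures $f,f'$ satisfy, uniformly in $d$ and $S$,
\[
\norm{f-f'}_1\le\eta^{1/2-o(1)}\qquad\text{as }\eta=\norm{(f-f')\one_S}_1\to0 .
\]
\end{itemize}
\end{corollary}

Part (a) is a black-box reduction. Every statistical query algorithm \cite{Kea98} for a model of the form \eqref{eq:model} can be run on censored or truncated data with polynomial overhead. We apply it to the implicit moment method of \cite{LL22,DK24}.

\begin{theorem}\label{thm:time}
Assume (A1)--(A3). Fix $\alpha$, $K$ and $a\in[0,\frac12)$, and let $f$ be a $k$-mixture with $M\le K\log^a(dk/\eps)$. There is an algorithm that uses $\poly(d,k,1/\eps)$ time and censored or truncated observations, and outputs an arithmetic circuit for a polynomial $p$ such that $\norm{p\gamma-f}_1\le\eps$ with probability $0.99$.
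\end{theorem}

No separation and no lower bound on the weights is assumed. If we count only samples, we can also drop (A2) and (A3).

\begin{theorem}\label{thm:cov}
Fix $\alpha>0$ and $\kappa\ge1$, and let $S\subseteq\R^d$ be a known measurable set. Let $f=\sum_{i=1}^kw_ig_{\mu_i,\Sigma_i}$ be a mixture with arbitrary unknown means and with unknown covariances $I/\kappa\preceq\Sigma_i\preceq I$. Suppose that $g_{\mu_i,\Sigma_i}(S)\ge\alpha$ for all $i$. Then from
\[
d^2\log(2d)\cdot(k/\eps)^{O(\log\log(1/\eps))}
\]
censored observations one can find a mixture $\widehat f$ of $k$ Gaussians such that $\norm{\widehat f-f}_1\le\eps$ with probability $0.99$.
\end{theorem}

For each fixed accuracy this is polynomial in $k$ and $d$. Our last theorem shows that the dependence on $\eps$ in Theorem~\ref{thm:main}, Corollary~\ref{cor:main} and Theorem~\ref{thm:cov} is the true one.

\begin{theorem}\label{thm:lower}
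Let $d=1$ and $S=[-R,R]$ for a fixed $R>0$. Suppose that an estimator uses $n$ censored observations and returns $\int_0^\infty f$ within $\eps$, with probability $2/3$, for every mixture $f$ with $O(\lambda)$ components in one of the classes below. Then, as $\eps\to0$:
\begin{itemize}
\item[(a)] for unit variances and $\abs{\mu_i}\le K\lambda^a$, with $K$ and $a\in[0,\frac12)$ fixed, $n\ge\eps^{-\nu(a)+o(1)}$;
\item[(b)] for unit variances and $\abs{\mu_i}\le\sqrt\lambda$, $n\ge\eps^{-\Omega(\log\log(1/\eps))}$;
\item[(c)] for variances in $[1/\kappa,1]$ and $\abs{\mu_i}\le1$, with $\kappa>1$ fixed, $n\ge\eps^{-\Omega(\log\log(1/\eps))}$.
\end{itemize}
The same bounds therefore hold for learning $f$ to $L^1$ error $\eps$.
\end{theorem}

Thus, for bounded mixing distributions in fixed dimension, the minimax rate of density estimation under worst-case censoring is $n^{-1/4+o(1)}$. On the line this is the rate for every fixed window, however wide, whereas complete data give $n^{-1/2}$ up to logarithms \cite{GV01}. Polynomial sample complexity ends at radius $\sqrt\lambda$, where Theorem~\ref{thm:main}(a) matches Theorem~\ref{thm:lower}(b). It also ends as soon as the variances may differ by a constant factor.

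\section{Related Work}

With complete data, mixtures of a fixed number of Gaussians can be learned in polynomial time \cite{MV10}, and the optimal parameter rates for location mixtures are known \cite{WY20,DWYZ23}. Diakonikolas and Kane \cite{DK24}, building on Liu and Li \cite{LL22}, gave a $\poly(d,k,1/\eps)$ density estimator for means in a ball of radius $O(\sqrt{\log k})$. Do and Dao \cite{DD26} recently removed the restriction on the radius. The learner behind Theorem~\ref{thm:time} is a version of the one in \cite{DK24}. We include its analysis because we must check that it needs only bounded queries.

Under truncation, most algorithmic work concerns one Gaussian. After \cite{DGTZ18}, attention turned to unknown sets \cite{KTZ19,LMZ24}, and polynomial-time algorithms now exist for halfspaces \cite{LMZ24,LSSW26} and for sets with a low-degree algebraic boundary \cite{VW26}. Some knowledge of the set is necessary \cite{DGTZ18}. For mixtures, \cite{NP20,NPP23} analyze iterative methods for two components. The closest work is \cite{TA23}, which estimates the moments of $\pi$ by combinations of Hermite polynomials and recovers parameters from them. We know of no earlier guarantee for censored mixtures with overlapping components that is polynomial in $k$.

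Daskalakis, Kontonis, Tzamos and Zampetakis \cite{DKTZ21} extrapolate truncated densities on a bounded domain when the log-density is very smooth, by fitting a polynomial to it. Stable extrapolation of analytic functions of one variable is studied in \cite{DT19,BDM19}. Trading the bias of a linear inverse against its size is familiar from population recovery \cite{MS13}, and its relation to two-point lower bounds is developed in \cite{PW19}.

Restricting a multivariate polynomial to a random curve, in order to recover a missing value, goes back to Beaver and Feigenbaum \cite{BF90} and Lipton \cite{Lip91}. In Gaussian space, Kane \cite{Kan11} used the random circle $X\cos\theta+X'\sin\theta$ to study polynomial threshold functions. We add a third Gaussian vector and work in a thin band of the resulting sphere. Averaging over each latitude of the band is what gives the optimal exponent.

\section{Preliminaries}

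For a polynomial $p$, let $\norm{p}_*$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. The first lemma bounds an interpolation error independently of how close the nodes are to each other.

\begin{lemma}[Interpolation remainder]\label{lem:rem}
Let $z_1,\dots,z_n$ be distinct points of the closed complex unit disk, with Lagrange basis $L_1,\dots,L_n$. For $\abs z\le1$ and every integer $j\ge0$,
\[
\Big|z^j-\sum_iL_i(z)z_i^j\Big|\le4^j\,\one[j\ge n].
\]
\end{lemma}

\begin{proof}
Interpolation is exact for $j<n$. For $j\ge n$, Newton's formula gives the error as $\prod_i(z-z_i)$ times the divided difference of $t^j$ at $z,z_1,\dots,z_n$. This divided difference is the sum of all $\binom jn$ monomials of degree $j-n$ in these $n+1$ points. So the error is at most $2^n\binom jn\le4^j$.
\end{proof}

Let $\mathsf T_\rho h(y)=\E\,h(\rho y+\sqrt{1-\rho^2}X)$, with $X\sim\gamma$, be the Gaussian noise operator. The next lemma is standard; see \cite[Chapter 11]{OD14}. It follows by writing $\mathsf T_\rho=\mathsf T_{1/\sqrt{q-1}}\mathsf T_{\rho\sqrt{q-1}}$, then applying Nelson's inequality to the first factor and the spectral gap to the second.

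\begin{lemma}[Hypercontractivity]\label{lem:hyp}
If $\int h\gamma=0$, $q\ge2$ and $0\le\rho\le1/\sqrt q$, then $\norm{\mathsf T_\rho h}_{L^q(\gamma)}\le\rho\sqrt q\,\norm h_{L^2(\gamma)}$.
\end{lemma}

\begin{lemma}[Minimum distance estimation, {\cite[Chapter 6]{DL01}}]\label{lem:sel}
Given distributions $P_1,\dots,P_H$ and $O(\eta^{-2}\log(2H))$ samples from $P$, one can select an index $i$ such that $\norm{P_i-P}_1\le3\min_j\norm{P_j-P}_1+\eta$ with probability $0.999$.
\end{lemma}

We work with the density ratios
\[
F_\mu(x)=\frac{g_\mu(x)}{\gamma(x)}=e^{\ip\mu x-\norm\mu^2/2},\qquad F=\frac f\gamma=\int F_\mu\dir\pi(\mu).
\]
Note that $\norm{F_\mu}_{L^2(\gamma)}^2=e^{\norm\mu^2}$. The Hermite tensors are $H_j(x)=\E(x+\im\zeta)^{\otimes j}$ with $\zeta\sim\gamma$. With $\mathbf m_j=\int\mu^{\otimes j}\dir\pi$, and for any real tensors $T_j$ of order $j$,
\begin{equation}\label{eq:hermite}
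F=\sum_{j\ge0}\frac{\ip{\mathbf m_j}{H_j}}{j!},\qquad
\Big\|\sum_j\frac{\ip{T_j}{H_j}}{j!}\Big\|_{L^2(\gamma)}^2\le\sum_j\frac{\norm{T_j}^2}{j!}.
\end{equation}
Here tensors carry the Frobenius norm. We also use that
\begin{equation}\label{eq:tail}
\sum_{j>D}M^{2j}/j!\le2^{-D}\qquad\text{for integers }D\ge2eM^2 .
\end{equation}

\section{Proof Overview}

We want to estimate $\int\psi f=\E[\psi(Y)F(Y)]$, where $Y\sim\gamma$. The data give access to expectations that involve $F$ only at points of $S$. Suppose that we can couple $Y$ with standard Gaussian vectors $Z_1,\dots,Z_N$, and find coefficients $c_i$ that do not depend on $F$ and vanish when $Z_i\notin S$, such that
\begin{equation}\label{eq:goal}
F(Y)\approx\sum_ic_iF(Z_i).
\end{equation}
Then we can put an observation in the place of a random $Z_i$ and generate the other vectors conditionally on it. The law of the observation supplies the factor $F(Z_i)$.

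A direct way to look for \eqref{eq:goal} is to approximate $F$ by a polynomial of degree $\ell$ in $d$ variables. This meets two problems. Such a polynomial has about $d^\ell$ coefficients. Moreover, the approximation error in $L^2(\gamma)$ is roughly $\ell^{-\ell/2}$, while the $L^2(\gamma)$ norm of a polynomial can exceed its size on $S$ by roughly $\ell^{\ell/2}$, as $x^\ell$ on $[-1,1]$ shows. Multiplying the two estimates gives nothing.

We use instead three independent standard Gaussian vectors $Y,X,X'$. For a unit vector $u=(u_0,u_1,u_2)$, the point $u_0Y+u_1X+u_2X'$ is again standard Gaussian. At the pole $\mathbf e=(1,0,0)$ it equals $Y$. Near the equator $u_0=0$ it is almost independent of $Y$, so we can expect many such points to lie in $S$. On this sphere, $F_\mu$ is the exponential of an affine function of three variables. Two tasks remain.
\begin{itemize}
\item Recover the value of a polynomial at the pole from an arbitrary dense subset of a grid near the equator, with coefficients as small as possible.
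\item Show that $S$ gives such a subset with high probability, and bound the error for $F_\mu$.
\end{itemize}
The longer proofs, including that of Theorem~\ref{thm:time}, are in Appendix~\ref{app}.

\subsection{Bounds for the Interpolation Coefficients}

Take a real parameter $q\ge2$ and integers $m\ge\ell\ge1$, and put
\[
\rho_*=\frac1{2e}\sqrt{\frac\alpha q},\qquad
N_0=\Big\lceil\frac{4q}\alpha\Big\rceil,\qquad
N_1=\Big\lceil\frac{8\ell}\alpha\Big\rceil,\qquad
N_2=\Big\lceil\frac{8(2m+1)}\alpha\Big\rceil .
\]
Write $u(\rho,\theta)=(\rho,\sqrt{1-\rho^2}\cos\theta,\sqrt{1-\rho^2}\sin\theta)$. Our grid is
\[
\mathcal G=\big\{u(s\rho_*/N_1,\;2\pi t/N_2):1\le s\le N_1,\ 1\le t\le N_2\big\}.
\]
A subset $B\subseteq\mathcal G$ is \emph{dense} if $\abs B\ge\frac\alpha4\abs{\mathcal G}$. Finally, let
\begin{equation}\label{eq:W}
A=\Big(\frac{300\sqrt q}{\alpha^{3/2}}\Big)^{\ell},\qquad
V=A\Big(\frac{80}\alpha\Big)^{2m},\qquad
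N=N_0N_1N_2,\qquad W=NV .
\end{equation}

\begin{lemma}\label{lem:cub}
For every dense $B$ one can compute, in time $\poly(\abs{\mathcal G})$, real coefficients $(c_u)_{u\in B}$ with $\sum_u\abs{c_u}\le V$ and the following property. For every $j$ and every polynomial $p$ in three variables of degree at most $j$,
\[
\Big|p(\mathbf e)-\sum_{u\in B}c_up(u)\Big|\le16^j\,\norm p_*\,\big(\one[j\ge\ell]+A\,\one[j>m]\big).
\]
\end{lemma}

The rule has two stages. On each of $\ell$ latitudes it recovers the average of $p$ by trigonometric interpolation of degree $m$. This average is a polynomial in $\rho$, because the odd powers of $\sqrt{1-\rho^2}$ cancel. The rule then extrapolates it to $\rho=1$. Only the second stage pays for the thinness of the band, through the factor $A$. By Lemma~\ref{lem:rem}, this factor does not multiply the error from degrees between $\ell$ and $m$. This avoids the loss described above.

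\subsection{Bounds for the Bias}

Let $Y,X_1,X_1',\dots,X_{N_0},X_{N_0}'$ be independent standard Gaussian vectors. They define $N_0$ spheres with a common pole:
\[
Z_{r,u}=u_0Y+u_1X_r+u_2X_r',\qquad B_r=\{u\in\mathcal G:Z_{r,u}\in S\}.
\]
For the first $r$ such that $B_r$ is dense, let $(c_{r,u})_{u\in B_r}$ be given by Lemma~\ref{lem:cub}. Set all other $c_{r,u}$ to zero. If no $B_r$ is dense, all coefficients are zero. For a function $G$ on $\R^d$, define the random variable
\[
\Lambda G=\sum_{r=1}^{N_0}\sum_{u\in\mathcal G}c_{r,u}\,G(Z_{r,u}).
\]
It is linear in $G$ and uses only the values of $G$ on $S$.

\begin{lemma}\label{lem:dense}
If $\gamma(S)\ge\alpha$, then with probability at least $1-2e^{-q}$ some $B_r$ is dense.
\end{lemma}

\begin{proof}
Let $\beta=\gamma(S)$ and $h=\one_S-\beta$. Then
\[
\E\big[\abs{B_r}/\abs{\mathcal G}\;\big|\;Y\big]=\beta+\bar h(Y),\qquad\text{where }\bar h=\frac1{N_1}\sum_{s=1}^{N_1}\mathsf T_{s\rho_*/N_1}h .
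\]
Lemma~\ref{lem:hyp} gives $\norm{\bar h}_{L^q(\gamma)}\le\rho_*\sqrt{q\beta}\le\beta/(2e)$. By Markov's inequality, $\abs{\bar h(Y)}\le\beta/2$ except with probability $e^{-q}$. For such $Y$, the fraction $\abs{B_r}/\abs{\mathcal G}\in[0,1]$ has conditional mean at least $\alpha/2$. So $B_r$ is dense with conditional probability at least $\alpha/4$. The sets $B_r$ are independent given $Y$, and $(1-\alpha/4)^{N_0}\le e^{-q}$.
\end{proof}

\begin{lemma}\label{lem:bias}
Assume (A1)--(A3), and put $\phi(j)=(131M/\sqrt j)^j$. If $\ell\ge(262M)^2$, then
\[
\E\abs{F(Y)-\Lambda F}\le2e^{(M^2-q)/2}+2N_0\,\phi(\ell)+2N_0A\,\phi(m).
\]
\end{lemma}

\begin{proof}
By linearity and the triangle inequality it suffices to treat $F=F_\mu$. On the event that no $B_r$ is dense we have $\Lambda F=0$. By Cauchy--Schwarz and Lemma~\ref{lem:dense}, this event contributes at most $e^{M^2/2}(2e^{-q})^{1/2}$.

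Let $p_r(u)=u_0\ip\mu Y+u_1\ip\mu{X_r}+u_2\ip\mu{X_r'}$, so that $F_\mu(Z_{r,u})=e^{-\norm\mu^2/2}\sum_jp_r(u)^j/j!$. If sphere $r$ is the one selected, applying Lemma~\ref{lem:cub} to each term gives
\[
\abs{F_\mu(Y)-\Lambda F_\mu}\le\sum_{j\ge\ell}\frac{(16\norm{p_r}_*)^j}{j!}+A\sum_{j>m}\frac{(16\norm{p_r}_*)^j}{j!}.
\]
We sum the right side over all $r$, which removes the dependence on the selection. The three coefficients of $p_r$ are centered Gaussians of variance at most $M^2$, so $\E\norm{p_r}_*^j\le(3M\sqrt j)^j$. Since $j!\ge(j/e)^j$ and $48e<131$, we get $\E(16\norm{p_r}_*)^j/j!\le\phi(j)$. For $j\ge n\ge(262M)^2$ we have $\phi(j)\le2^{n-j}\phi(n)$. Hence $\sum_{j\ge n}\phi(j)\le2\phi(n)$, and the lemma follows.
\end{proof}

\subsection{Full Algorithm and Main Theorem}

\begin{algorithm}[t]
\caption{From a censored observation to a signed sample}\label{alg:main}
{\bf Input:} an observation $x$, a membership oracle for $S$, parameters $\alpha,q,\ell,m$
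\begin{algorithmic}[1]
\STATE if $x=\FAIL$, output $(Y,\omega)=(0,0)$ and stop
\STATE draw $(r,u)$ uniformly from $\{1,\dots,N_0\}\times\mathcal G$
\STATE draw $Y,X_1,X_1',\dots,X_{N_0},X_{N_0}'$ independently from $\gamma$, and let $v=x-Z_{r,u}$
\STATE replace $(Y,X_r,X_r')$ by $(Y+u_0v,\,X_r+u_1v,\,X_r'+u_2v)$, so that now $Z_{r,u}=x$
\STATE using the updated vectors, query all $N$ points and compute the coefficients of $\Lambda$
\end{algorithmic}
{\bf Output:} the point $Y$ and the weight $\omega=Nc_{r,u}$
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run Algorithm~\ref{alg:main}. Clearly $\abs\omega\le NV=W$. Since $u$ is a unit vector, Steps 3 and 4 sample the Gaussian vectors from their conditional law given $Z_{r,u}=x$. Also, $Z_{r,u}$ has density $\gamma$, and $c_{r,u}=0$ when $Z_{r,u}\notin S$. Therefore
\[
\E[\omega\psi(Y)]=\sum_{r,u}\int_S\E\big[c_{r,u}\psi(Y)\mid Z_{r,u}=x\big]F(x)\gamma(x)\dir x=\E[\psi(Y)\,\Lambda F].
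\]
The expectation on the left is over the observation and the algorithm, and the other two are over independent Gaussian vectors. As $\int\psi f=\E[\psi(Y)F(Y)]$, the bias is at most $\E\abs{F(Y)-\Lambda F}$.

Set $q=M^2+2\log(6/\eps)$. Let $\ell$ be the least integer with $\ell\ge(262M)^2$ and $2N_0\phi(\ell)\le\eps/3$. Let $m$ be the least integer with $m\ge\ell$ and $2N_0A\phi(m)\le\eps/3$. By Lemma~\ref{lem:bias} the bias is at most $\eps$.

For (a), note that $\phi(j)\le2^{-j}$ for $j\ge(262M)^2$. Hence $q$ and $\ell$ are $O(L)$, and $\log A$ and $m$ are $O(L\log(L/\alpha))$. The bound on $W$ follows from \eqref{eq:W}. The bound on the running time follows from $N=O(q\ell m/\alpha^3)$.

For (b), we have $q=(2+o(1))\lambda$ and $N_0=O(\lambda)$. For every fixed $c>0$ and $j=\lceil c\lambda/\log\lambda\rceil$, we have $j\ge(262M)^2$ for small $\eps$, and
\[
\log\phi(j)\le-\big(c(\tfrac12-a)-o(1)\big)\lambda .
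\]
It follows that
\[
\ell\le\Big(\frac2{1-2a}+o(1)\Big)\frac\lambda{\log\lambda},\qquad
\log A=\ell\Big(\frac12\log\lambda+O(1)\Big)\le\Big(\frac1{1-2a}+o(1)\Big)\lambda .
\]
The same estimate for $\phi$, with a larger $c$, gives $m=O(\lambda/\log\lambda)$. So $\log W=\log A+o(\lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
It suffices to obtain error $O(\eps)$ and then rescale $\eps$.

(a) By Hoeffding's inequality, the average of $\omega\psi(Y)$ over $O(W^2\eps^{-2}\log(2/\delta))$ observations is within $\eps$ of its mean with probability $1-\delta/2$. This settles the censored case. With truncated observations, the mean is multiplied by $1/f(S)\ge1$. We then divide by the average of $\omega$, which is the case $\psi=1$. The ratio has the form $(\int\psi f+\xi_1)/(1+\xi_2)$ with $\abs{\xi_1},\abs{\xi_2}\le2\eps$. So it is within $5\eps$ of $\int\psi f$.

(c) Take $\psi=\operatorname{sign}(f-f')$. Given the observation, the mean of $\omega\psi(Y)$ is at most $W$ in absolute value, and it is zero on \FAIL. Theorem~\ref{thm:main} thus gives
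\begin{equation}\label{eq:stable}
\norm{f-f'}_1\le W\norm{(f-f')\one_S}_1+2\eps .
\end{equation}
Now take $a=0$ and $\eps=\sqrt\eta$.

(b) Let $\eta=\eps/W$. Round the means to an $\eta$-net of the ball and the weights to a grid of mesh $\Theta(\eta/k)$. Since $\norm{g_\mu-g_{\mu'}}_1\le\norm{\mu-\mu'}$, we get a list of $\exp(O(kd\log(kM/\eta)))$ mixtures, one of which is within $O(\eta)$ of $f$. Censoring does not increase $L^1$ distances. Lemma~\ref{lem:sel}, applied to the censored laws, therefore finds $\widehat f$ with $\norm{(\widehat f-f)\one_S}_1=O(\eta)$ from $O(\eta^{-2}kd\log(kM/\eta))$ observations. By \eqref{eq:stable}, $\norm{\widehat f-f}_1=O(\eps)$.

For arbitrary $\pi$, Carath\'eodory's theorem gives a probability measure on the ball with at most $(D+1)^d$ atoms and the same moments up to degree $D$. By \eqref{eq:hermite} and \eqref{eq:tail}, its mixture is within $\eta$ of $f$ for some $D=O(M^2+\log(1/\eta))=O(\lambda)$. So the same argument applies with $k=O(\lambda)^d=\eps^{-o(1)}$.
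\end{proof}

\subsection{Unbounded Means and Unequal Covariances}

In Theorem~\ref{thm:cov}, no single Gaussian is close to all the components. We therefore let each component play the role of $\gamma$ in turn. Relative to it, another component has a quadratic log-density ratio. If the two are at distance $s$, this quadratic has mean $-\Omega(s^2)$ and fluctuations of order $s$ on a random sphere. The mean dominates for large $s$, so the interpolation error is small uniformly in the distance. The number of components enters the interpolation degree only through $\log k$.

\begin{lemma}\label{lem:cov}
Fix $\alpha$ and $\kappa$. Let $f_1,\dots,f_k$ be Gaussian densities with covariances between $I/\kappa$ and $I$, such that $f_i(S)\ge\alpha$ for all $i$. Let $h=\sum_i\sigma_if_i$ with $\sum_i\abs{\sigma_i}\le1$. Then
\[
\norm h_1\le W'\norm{h\one_S}_1+2\eps,\qquad\text{where }W'=(k/\eps)^{O(\log\log(1/\eps))}.
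\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Take $W'$ from Lemma~\ref{lem:cov} for $2k$ components and mass $\alpha/2$, and let $\eta=\min(\alpha,\eps/W')$. By Markov's inequality, a draw from component $i$ lies in $S$ and within distance $r_0=\sqrt{2d/\alpha}$ of $\mu_i$ with probability at least $\alpha/2$. Draw $O(k\log(2k)/(\alpha\eta))$ observations. With probability $0.999$, every $\mu_i$ with $w_i\ge\eta/k$ is within $r_0$ of one of them.

Consider the pairs $(\mu,\Sigma)$ with $\mu$ within $r_0$ of an observed point and $I/\kappa\preceq\Sigma\preceq I$. By Pinsker's inequality, $\norm{g_{\mu,\Sigma}-g_{\mu',\Sigma'}}_1\le C_\kappa(\norm{\mu-\mu'}+\norm{\Sigma-\Sigma'}_F)$ on this set. So these Gaussians have an $\eta$-net in $L^1$ of size $\exp(O(d^2\log(kd/\eta)))$. Discard the members whose mass on $S$ is below $\alpha/2$. This keeps every member within $\eta$ of a true component.

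List the mixtures of $k$ remaining members, with weights on a grid of mesh $\Theta(\eta/k)$. One of them is within $O(\eta)$ of $f$, because the components with $w_i<\eta/k$ have total weight at most $\eta$. With $O(\eta^{-2}kd^2\log(kd/\eta))$ fresh observations, Lemma~\ref{lem:sel} finds $\widehat f$ in the list with $\norm{(\widehat f-f)\one_S}_1=O(\eta)$. Lemma~\ref{lem:cov}, applied to $(\widehat f-f)/2$, gives $\norm{\widehat f-f}_1=O(\eps)$. Rescaling $\eps$ completes the proof.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $G$ be an odd function, nonnegative on $[0,\infty)$, such that $G\gamma=\sum_i\sigma_if_i$ for Gaussian densities $f_i$. Then $\sum_i\sigma_i=0$. With $s=\sum_i\abs{\sigma_i}$, the two functions
\[
f_\pm=\frac\gamma2+\frac1s\sum_i\max(\pm\sigma_i,0)\,f_i
\]
are Gaussian mixtures, and $f_+-f_-=G\gamma/s$. Since $G$ is odd and $S$ is symmetric, they give \FAIL\ the same probability. Since $f_-\ge\gamma/2$, their censored laws satisfy
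\[
\chi^2\le2s^{-2}\sup_SG^2 .
\]
If $n\chi^2\le1/10$, the laws of $n$ observations are within total variation $\frac12(e^{1/10}-1)^{1/2}<1/3$. So the estimator needs $n>1/(10\chi^2)$ whenever the gap $\Gamma=\int_0^\infty(f_+-f_-)$ exceeds $2\eps$. For every integer $j\ge1$ we have $\gamma([\sqrt j,\infty))\ge e^{-2j}$, and hence
\[
\Gamma\ge s^{-1}e^{-2j}\inf_{x\ge\sqrt j}G(x).
\]

For (a) and (b), take $G(x)=\sinh^j(Mx/j)$ with $j$ odd and $j\ge MR$. It is a combination of $j+1$ exponentials $e^{\mu x}$ with $\abs\mu\le M$, and the absolute values of the coefficients sum to $1$. Since $e^{\mu x}\gamma=e^{\mu^2/2}g_\mu$, we have $1\le s\le e^{M^2/2}$. We use $\sinh y\ge y$ for $y\ge0$ and $\sinh y\le2y$ on $[0,1]$ to get
\[
\Gamma\ge e^{-M^2/2-2j}\big(M/\sqrt j\big)^j,\qquad\chi^2\le2(2MR/j)^{2j}.
\]
In (a), let $M=K\lambda^a$ and $j=(c+o(1))\lambda/\log\lambda$, with $0<c<2/(1-2a)$ fixed. For small $\eps$ we have $\Gamma\ge\eps^{c(1/2-a)+o(1)}>2\eps$ and $\chi^2\le\eps^{2c(1-a)-o(1)}$. As $c$ increases to $2/(1-2a)$, the exponent $2c(1-a)$ tends to $\nu(a)$. In (b), let $j=(\frac13+o(1))\lambda$ and $M=\sqrt j$. Then $\Gamma\ge e^{-5j/2}>2\eps$ and $\chi^2\le e^{-\Omega(\lambda\log\lambda)}$.

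For (c), take
\[
G(x)=\sinh(x)\big(1-e^{-(\kappa-1)x^2/(2j)}\big)^j .
\]
Then $G\gamma$ is a combination of $2(j+1)$ functions
\[
(2\pi)^{-1/2}e^{\pm x-bx^2/2}=b^{-1/2}e^{1/(2b)}\,g_{\pm1/b,\,1/b}(x),\qquad b\in[1,\kappa],
\]
and the absolute values of the coefficients sum to $2^j$. So the components belong to the stated class, and $2^j/\sqrt\kappa\le s\le2^{j+1}$. For $x\ge\sqrt j$ we have $G(x)\ge(1-e^{-(\kappa-1)/2})^j$, so $\Gamma\ge e^{-Cj}$ for some $C=C(\kappa)$. On $S$ we have $\abs G\le\sinh(R)(\kappa R^2/(2j))^j$. The choice $j=\lfloor\lambda/(2C)\rfloor$ gives $\Gamma>2\eps$ and $\chi^2\le e^{-\Omega(\lambda\log\lambda)}$.
\end{proof}

Every component in (c) has mass on $S$ bounded below in terms of $R$. So these examples satisfy the hypotheses of Theorem~\ref{thm:cov}, with $k=O(\log(1/\eps))$.

\section{Conclusion and Discussion}

For Gaussian location mixtures with bounded means, censoring by an arbitrary known set of constant mass can be inverted efficiently, before any model is fitted. The cost of a bounded statistic rises from $\eps^{-2}$ to $\eps^{-4+o(1)}$ in the worst case, and it depends neither on the dimension nor on the number of components. With unequal covariances the dependence on $\eps$ is no longer polynomial. For well-conditioned covariances and fixed accuracy, the dependence on $k$ still is.

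Several questions remain. Theorem~\ref{thm:time} needs bounded or slowly growing means, and the estimator of Theorem~\ref{thm:cov} is not efficient. Suppose that the covariances equal $I$, the means are arbitrary, and every component has constant mass on $S$. We do not know whether $\poly(d,k,1/\eps)$ samples suffice in this case. Theorem~\ref{thm:lower}(b) does not rule this out, since its examples have components that are almost invisible. We also do not know whether the algorithm of \cite{DD26} can be adapted to this setting. Finally, we have not optimized the dependence on $\alpha$, which is quasi-polynomial in Theorem~\ref{thm:main}(a), and the $o(1)$ terms in our exponents decay slowly.

\appendix

\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cub}]
At least $\alpha N_1/8\ge\ell$ latitudes contain at least $\alpha N_2/8\ge2m+1$ points of $B$ each. Otherwise we would have $\abs B<(\frac\alpha8+\frac\alpha8)N_1N_2$. By a fixed rule, choose $\ell$ such latitudes $\rho_1<\dots<\rho_\ell$, and choose $2m+1$ points of $B$ on each of them.

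\emph{Averaging over a latitude.} Fix a chosen latitude. Let $z_t=e^{\im\theta_t}$, for $1\le t\le2m+1$, correspond to its chosen points, and let $L_t$ be their Lagrange basis. Let $b_t$ be the mean of $z^{-m}z_t^mL_t(z)$ over the unit circle. For an integer $r\ge-m$, apply Lemma~\ref{lem:rem} to $z^{r+m}$, multiply by $z^{-m}$, and average over the circle. This gives
\begin{equation}\label{eq:inner}
\Big|\one[r=0]-\sum_tb_tz_t^r\Big|\le16^{\abs r}\,\one[\abs r>m].
\end{equation}
The equations for $\abs r\le m$ form a nonsingular Vandermonde system for $(b_t)$, and $(\overline{b_t})$ solves the same system. So the $b_t$ are real, and by conjugation \eqref{eq:inner} holds for all integers $r$.

Two $N_2$-th roots of unity at cyclic distance $s$ are at least $4s/N_2$ apart. At most two nodes lie at each cyclic distance from $z_t$. Hence $\prod_{t'\ne t}\abs{z_t-z_{t'}}\ge(4/N_2)^{2m}(m!)^2$. The numerator of $L_t$ is at most $2^{2m}$ in absolute value on the circle. As $N_2\le27m/\alpha$ and $2m+1\le2^{2m}$,
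\[
\sum_t\abs{b_t}\le(2m+1)\frac{(N_2/2)^{2m}}{(m!)^2}\le\Big(\frac{eN_2}{m}\Big)^{2m}\le\Big(\frac{80}\alpha\Big)^{2m}.
\]
Write $b_{i,t}$ and $\theta_{i,t}$ for the coefficients and angles on latitude $\rho_i$.

\emph{Extrapolating to the pole.} Let $v_i=\prod_{i'\ne i}(1-\rho_{i'})/(\rho_i-\rho_{i'})$. The latitudes lie in $(0,1)$ and are spaced at least $\rho_*/N_1$ apart. Using $2N_1/\rho_*\ge\ell$ and $N_1\le9\ell/\alpha$,
\[
\sum_i\abs{v_i}\le\sum_{i=1}^\ell\frac{(N_1/\rho_*)^{\ell-1}}{(i-1)!\,(\ell-i)!}
=\frac{(2N_1/\rho_*)^{\ell-1}}{(\ell-1)!}
\le\frac{(2N_1/\rho_*)^{\ell}}{\ell!}
\le\Big(\frac{18e}{\alpha\rho_*}\Big)^\ell\le A .
\]
Give the point $u(\rho_i,\theta_{i,t})$ the coefficient $v_ib_{i,t}$, and give the other points of $B$ the coefficient zero. Then $\sum_u\abs{c_u}\le V$.

\emph{The error.} It suffices to treat a monomial $p=u_0^{j_0}u_1^{j_1}u_2^{j_2}$ of degree at most $j$. Let $\bar p(\rho)$ be the mean of $p(u(\rho,\theta))$ over $\theta$. Since $\bar p(1)=p(\mathbf e)$, the error equals
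\[
\Big(\bar p(1)-\sum_iv_i\bar p(\rho_i)\Big)+\sum_iv_i\Big(\bar p(\rho_i)-\sum_tb_{i,t}\,p(u(\rho_i,\theta_{i,t}))\Big).
\]
If $j_1+j_2$ is odd, then $\bar p=0$. Otherwise $\bar p(\rho)=c\,\rho^{j_0}(1-\rho^2)^{(j_1+j_2)/2}$ with $\abs c\le1$. In both cases $\bar p$ is a polynomial of degree at most $j$ with $\norm{\bar p}_*\le2^j$. By Lemma~\ref{lem:rem}, the first term is at most $8^j\one[j\ge\ell]$ in absolute value.

For fixed $\rho$, the function $p(u(\rho,\theta))$ is a trigonometric polynomial of degree at most $j$. The absolute values of its Fourier coefficients sum to at most $1$, since this holds for $\cos\theta$ and $\sin\theta$. By \eqref{eq:inner}, the second term is at most $A\,16^j\one[j>m]$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Fix an index $i$, and make an affine change of variables so that $f_i=\gamma$. This preserves $L^1$ norms. The image of $S$, which we still call $S$, has $\gamma(S)\ge\alpha$, and all covariances now lie between $I/\kappa$ and $\kappa I$. Let $G=h/\gamma$. We use the functional $\Lambda$ with $q=\log(4/\eps)$, and we choose $\ell$ and $m$ below. Put $t=\log(2kN_0/\eps)$.

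Consider one component $g_{\mu,\Sigma}$. Let $\Omega=\Sigma^{-1}$, $b=\Omega\mu$, $Q=I-\Omega$ and $s^2=\norm b^2+\norm Q_F^2$. Then
\[
\log\frac{g_{\mu,\Sigma}(z)}{\gamma(z)}=-\Delta+\ip bz+\frac12\big(z^\top Qz-\tr Q\big),
\quad
\Delta=\frac12\big(\mu^\top\Omega\mu+\tr\Omega-d-\log\det\Omega\big).
\]
We have $\mu^\top\Omega\mu\ge\norm b^2/\kappa$, and $x-1-\log x\ge(x-1)^2/(2\kappa^2)$ on $(0,\kappa]$. Hence $\Delta\ge s^2/(4\kappa^2)$. Also, $Q$ has operator norm at most $\kappa$.

Fix a sphere $r$, and write $(\xi_0,\xi_1,\xi_2)=(Y,X_r,X_r')$. For unit $u$, the density ratio at $Z_{r,u}$ equals $e^{-\Delta+p(u)}$, where
\[
p(u)=\sum_{j=0}^2u_j\ip b{\xi_j}+\frac12\sum_{j,j'=0}^2u_ju_{j'}\big(\xi_j^\top Q\xi_{j'}-\one[j=j']\tr Q\big).
\]
The Hanson--Wright inequality \cite{RV13} states that, for a standard Gaussian vector $\xi$ and a square matrix $T$, we have $\abs{\xi^\top T\xi-\tr T}\le C(\norm T_F\sqrt t+\norm T_{\mathrm{op}}t)$ with probability at least $1-2e^{-t}$. We apply it to each quadratic coefficient of $p$, with $\xi=(\xi_0,\xi_1,\xi_2)$, and we apply the Gaussian tail bound to each linear coefficient. After enlarging the absolute constant $C$, we get
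\begin{equation}\label{eq:coef}
\norm p_*\le C(s\sqrt t+\kappa t)\qquad\text{with probability at least }1-e^{-t}.
\end{equation}
By Lemma~\ref{lem:dense} and a union bound, the following event has probability at least $1-\eps$: some $B_r$ is dense, and \eqref{eq:coef} holds for all $k$ components and all $N_0$ spheres.

On this event, apply Lemma~\ref{lem:cub} on the selected sphere to each power $p^n$, which has degree at most $2n$. We use $\one[2n\ge\ell]\le e^{2n-\ell}$ and $\one[2n>m]\le e^{2n-m}$. The interpolation error for the density ratio of our component is then at most
\[
e^{-\Delta}\sum_{n\ge0}\frac{(256\norm p_*)^n}{n!}\big(e^{2n-\ell}+Ae^{2n-m}\big)
=e^{-\Delta+256e^2\norm p_*}\big(e^{-\ell}+Ae^{-m}\big).
\]
Insert \eqref{eq:coef} and $\Delta\ge s^2/(4\kappa^2)$, and maximize over $s$. This gives $-\Delta+256e^2\norm p_*\le C'\kappa^2t$ for an absolute constant $C'$. Choose
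\[
\ell=\lceil C'\kappa^2t+\log(2k/\eps)\rceil,\qquad m=\ell+\lceil\log A\rceil .
\]
Then the error is at most $\eps/k$ for each component. So $\abs{G(Y)-\Lambda G}\le\eps/k$ with probability at least $1-\eps$.

Each of the $N$ coefficients satisfies $\abs{c_{r,u}}\le V\one_S(Z_{r,u})$, and so $\E\abs{\Lambda G}\le W\norm{h\one_S}_1$. Therefore
\[
\int\min\big(\abs h,\abs{\sigma_i}f_i\big)=\E\min\big(\abs{G(Y)},\abs{\sigma_i}\big)\le\abs{\sigma_i}\eps+\frac\eps k+W\norm{h\one_S}_1 .
\]
The two outer expressions are unchanged when we return to the original coordinates, and the inequality holds for every $i$. Since $\abs h\le\sum_i\abs{\sigma_i}f_i$, we have $\abs h\le\sum_i\min(\abs h,\abs{\sigma_i}f_i)$. Summing over $i$ proves the lemma with $W'=kW$. Indeed, for fixed $\alpha$ and $\kappa$ we have $\ell=O(\log(k/\eps))$, and each of $\log A$, $m$ and $\log W$ is $O(\ell\log q)$.
\end{proof}

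\begin{proof}[Proof of Theorem~\ref{thm:time}]
The recursive projections in this proof follow \cite{LL22,DK24}. Let
\[
D=\big\lceil2eM^2+\log_2(8/\eps^2)\big\rceil,\qquad\tau=\frac{\eps^2e^{-5D}}{64Dk^2d}.
\]
Then $D=O(\log(dk/\eps))$ and $dk/\eps\le1/\tau\le\poly(d,k,1/\eps)$. In particular $M\le K\log^a(1/\tau^2)$. So Corollary~\ref{cor:main}(a) answers bounded queries to accuracy $\tau^2$ at polynomial cost. We make polynomially many queries, each with fresh observations, and we choose $\delta$ so that all succeed with probability $0.999$. A query may use auxiliary randomness, drawn afresh for each observation. This does not affect the proof of the corollary.

\emph{Estimating one tensor entry.} Let $\xi=z+\im\zeta$, with $z$ and $\zeta$ independent standard Gaussian vectors. Tensor pairings are extended bilinearly. For symmetric real tensors $T_r$ of order $r$, the variables $\ip{T_r}{\xi^{\otimes r}}$ of different orders are orthogonal, and
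\begin{equation}\label{eq:complex}
\E\abs{\ip{T_r}{\xi^{\otimes r}}}^2=2^rr!\,\norm{T_r}^2 .
\end{equation}
Let $T$ be a real tensor of order $n\le2D$ with $\norm T=1$, and let $\norm\mu\le M$. We symmetrize $T$ and expand $(\mu+\xi)^{\otimes n}$. This shows that $\ip T{(\mu+\xi)^{\otimes n}}$ has mean $\ip T{\mu^{\otimes n}}$, and that its second absolute moment is at most
\[
\sum_r\binom nr^2M^{2(n-r)}2^rr!\le(M^2+2n)^n\le(5D)^n .
\]
So for $x\sim f$, the variable $(5D)^{-n/2}\operatorname{Re}\ip T{(x+\im\zeta)^{\otimes n}}$ has mean $(5D)^{-n/2}\ip T{\mathbf m_n}$ and second moment at most $1$. Clipping it to $[-1/\tau,1/\tau]$ changes its mean by at most $\tau$. After multiplication by $\tau$ it is a bounded query. Hence one query estimates
\begin{equation}\label{eq:entry}
\ip T{\mathbf m_n}\quad\text{within}\quad2\tau(5D)^{n/2}.
\end{equation}
The query takes polynomial time if $y\mapsto\ip T{y^{\otimes n}}$ can be evaluated in polynomial time.

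\emph{Compressing the moments.} Write $\pi=\sum_{i\le k}w_i\delta_{\mu_i}$. We build matrices $P_j$, acting on tensors of order $j$, with at most $k$ orthonormal rows. Let $P_0=1$. Given $P_{j-1}$, put
\[
v_i=\big(P_{j-1}\mu_i^{\otimes(j-1)}\big)\otimes\mu_i,\qquad C_j=\sum_iw_iv_iv_i^\top .
\]
The matrix $C_j$ has at most $kd$ rows and rank at most $k$. Each entry has the form $\ip{T\otimes T'}{\mathbf m_{2j}}$, where $T$ and $T'$ are rows of $P_{j-1}\otimes I_d$. By \eqref{eq:entry}, we obtain a symmetric estimate $\widehat C_j$ whose error in operator norm is at most $\delta_j=2kd\tau(5D)^j$. Let the rows of $U_j$ be the top $k$ orthonormal eigenvectors of $\widehat C_j$, or all of them if there are fewer. Set $P_j=U_j(P_{j-1}\otimes I_d)$. We store only the matrices $U_j$. The recursion
\[
P_jy^{\otimes j}=U_j\big((P_{j-1}y^{\otimes(j-1)})\otimes y\big)
\]
evaluates all our queries in polynomial time.

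By Weyl's inequality, every discarded eigenvalue of $\widehat C_j$ is at most $\delta_j$. So the compression of $C_j$ to the discarded subspace has norm at most $2\delta_j$ and trace at most $2k\delta_j$. Let
\[
\mathcal E_j=\sum_iw_i\big(\norm{\mu_i}^{2j}-\norm{P_j\mu_i^{\otimes j}}^2\big).
\]
Then $\mathcal E_0=0$ and $\mathcal E_j\le M^2\mathcal E_{j-1}+2k\delta_j$, so $\mathcal E_j\le4jk^2d\tau(5D)^j$. By convexity, the squared distance from $\mathbf m_j$ to the row space of $P_j$ is at most $\mathcal E_j$.

For $1\le j\le D$, use \eqref{eq:entry} to estimate each coordinate of $P_j\mathbf m_j$. Call the resulting vector $y_j$, and define $\widehat{\mathbf m}_j=P_j^\top y_j$ and $\widehat{\mathbf m}_0=1$. Then
\[
\norm{\widehat{\mathbf m}_j-\mathbf m_j}^2\le\mathcal E_j+4k\tau^2(5D)^j\le8Dk^2d\tau(5D)^j,
\]
and therefore
\begin{equation}\label{eq:moments}
\sum_{j\le D}\frac{\norm{\widehat{\mathbf m}_j-\mathbf m_j}^2}{j!}\le8Dk^2d\tau e^{5D}=\frac{\eps^2}8 .
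\end{equation}

\emph{The output.} The polynomial $\Phi(y)=\sum_{j\le D}\ip{\widehat{\mathbf m}_j}{y^{\otimes j}}/j!$ has a circuit of polynomial size, by the recursion above. Let $\widehat F(x)=\E_\zeta\Phi(x+\im\zeta)=\sum_{j\le D}\ip{\widehat{\mathbf m}_j}{H_j(x)}/j!$. By \eqref{eq:hermite}, \eqref{eq:tail} and \eqref{eq:moments},
\[
\norm{\widehat F-F}^2_{L^2(\gamma)}\le\eps^2/8+2^{-D}\le\eps^2/4 .
\]
By \eqref{eq:complex} and \eqref{eq:moments}, $\E\abs{\Phi(\xi)}^2\le2^D(2e^{M^2}+1)=e^{O(D)}$. Draw $\zeta_1,\dots,\zeta_J\sim\gamma$ independently, and output
\[
p(x)=\frac1J\sum_{s=1}^J\operatorname{Re}\Phi(x+\im\zeta_s).
\]
The expectation of $\norm{p-\widehat F}_{L^2(\gamma)}^2$ over these draws is at most $e^{O(D)}/J$. For a suitable $J=e^{O(D)}/\eps^2$, Markov's inequality gives $\norm{p-\widehat F}_{L^2(\gamma)}\le\eps/2$ with probability $0.999$. Then $\norm{p\gamma-f}_1\le\norm{p-F}_{L^2(\gamma)}\le\eps$.
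\end{proof}

\end{document}
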